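# Convergence of the primal dual method for Wasserstein gradient flows: arbitrary data and vanishing time steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrillo, Craig, Wang and Wei proved that minimizers of their fully discrete dynamic JKO problem converge weakly to a minimizer of one JKO step, provided this step has a smooth, positive minimizer. We strengthen their theorem in two directions, for the centered differences used in their method. First, we remove smoothness and positivity. The datum may be any probability measure, and convergence holds for all energies if and only if the checkerboard modes of the discrete datum vanish weakly. Second, we let the outer time step $\tau$ vanish together with the mesh size $h$. The iterated scheme converges to the partial differential equation with $L^1$ error $O(\tau+h+\sqrt{\delta/\tau})$, where $\delta$ is the tolerance in the constraints. This holds for smooth positive solutions of aggregation diffusion equations and for regular free boundary solutions of the quadratic porous medium equation. The orders in $\tau$ and $h$ are optimal, and $h/\tau$ need not be small.

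## 1. Introduction

Many models of diffusion and aggregation take the form

$$\partial_tu=\nabla\cdot(u\nabla q),\qquad q=U'(u)+V+W*u\ \text{ in }\Omega,\qquad \nabla q\cdot\mathbf n=0\ \text{ on }\partial\Omega. \tag{1}$$

This is the Wasserstein gradient flow [1] of

$$\mathcal E(\rho)=\int U(\rho)+\int V\,d\rho+\frac12\iint W(x-y)\,d\rho(x)\,d\rho(y). \tag{2}$$

One step of the JKO scheme [13] replaces a measure $\mu$ by a minimizer of $d_{\mathcal W}^2(\mu,\cdot)+2\tau\mathcal E$. The method of Carrillo, Craig, Wang and Wei [5] writes this step in the dynamic form of Benamou and Brenier [2], discretizes it by centered differences, and solves it with a primal dual algorithm. The same stencil is used in recent extensions [3].

The main theorem of [5], Theorem 3 there, concerns a single step of fixed size. It assumes that the continuum step has a smooth, positive minimizer, and experiments in [5] were read as evidence that this is needed. It does not address whether the iterates approach a solution of (1). We treat both questions without changing the scheme.

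### 1.1 Summary of approach

Centered differences split the grid into $2^d$ sublattices. A flux at cell $j$ carries mass from $j-e_l$ to $j+e_l$, but its cost is weighted by the density at $j$, which lies on another sublattice. Each sublattice can therefore move only with the help of the others.

For fixed $\tau$, we use a Neumann series to build an intermediate density that dominates the flux needed to reach it. This connects rough data to smooth data at small cost.

For vanishing $\tau$, we must prevent the sublattices from separating over $O(1/\tau)$ steps. We compare the minimizer with a competitor whose relative energy grows by a factor of at most $1+C\tau$. The competitor comes from convex duality, and no pointwise bound on the discrete solution is needed.

Section 2 describes the method. Section 3 treats fixed $\tau$ (Theorem 1), and Section 4 treats $\tau\to0$ (Theorem 2). Section 5 gives examples on sharpness.

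### 1.2 Comparison with previous work

**One transport problem.** Lavenant [16] proved convergence for arbitrary measures, also with a final penalization, for a class of finite volume and finite element methods. Rates for the transport cost are known for other discretizations: order one for smooth positive solutions [17], and order one half for arbitrary measures [12]. For centered differences, weak convergence of the data is not sufficient, as Theorem 1 shows. Our recovery sequence follows the plan of [8, 10, 16]: smooth the curve, project it by cell and face averages, and repair its endpoints in a short time. The repair in the presence of sublattices is new, as is the necessity of our condition. Odd-even decoupling itself is classical in computational fluid dynamics.

**Iterated schemes.** Cancès, Gallouët and Todeschi [4] proved convergence, without a rate, of an upwind linearized JKO scheme for the linear Fokker–Planck equation. Hraivoronska and Santambrogio [11] proved convergence, also without a rate, of the static JKO scheme on a grid. That scheme requires $h/\tau\to0$. We know of no earlier convergence proof for the scheme of [5] in the joint limit.

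**Relative energy.** This technique goes back to Dafermos [7]; see [15] for diffusive limits. Gallouët, Mérigot and Natale [9] applied it to a Lagrangian scheme for porous media. Continuing the pressure by negative values outside the support is familiar from entropy methods [6]. The usual argument relies on the chain rule $\rho\nabla U'(\rho)=\nabla(\rho U'(\rho)-U(\rho))$, which fails for centered differences. Proposition 2 below takes its place.

### 1.3 Contribution

- For fixed $\tau$, we replace the smoothness and positivity hypotheses of [5] by a necessary and sufficient condition on the discrete datum. For strictly convex $U$, the output converges strongly in $L^1$.
- We prove an error estimate of optimal order $\tau+h$, uniformly in the number of steps up to a given time.
- For pure diffusion with positive Hölder continuous data, we obtain convergence with no relation between the mesh size and either time step.

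We treat the two stencils written down in [5], with an even number of cells in each direction, rather than the abstract class of operators allowed there. The error estimate requires diffusion and a regular solution of (1). The joint limit for general weak solutions remains open.

## 2. Numerical method

### 2.1 Dynamic formulation of JKO scheme

Let $\Omega=(0,1)^d$. Set $\Phi(\rho,m)=|m|^2/\rho$ for $\rho>0$, $\Phi(0,0)=0$, and $\Phi=+\infty$ otherwise. This function is convex and one-homogeneous, hence subadditive. Its integral extends to a weak-* lower semicontinuous functional on measures [18, Proposition 5.18].

**Problem 1 (Dynamic JKO).** Given $\mu\in\mathcal P(\overline\Omega)$, minimize
$$\int_0^1\!\!\int\Phi(\rho,m)+2\tau\mathcal E(\rho(1))$$
over weakly continuous curves in $\mathcal P(\overline\Omega)$ with $\rho(0)=\mu$ and $\partial_t\rho+\nabla\cdot m=0$, tested against all smooth functions on $\overline\Omega$.

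The minimum is $J=\min\{d_{\mathcal W}^2(\mu,\cdot)+2\tau\mathcal E\}$, and it is attained by the displacement interpolation of an optimal plan [18, Chapter 5].

### 2.2 Fully discrete JKO

Let $h=1/N$ with $N$ even, and let $\Delta t=1/M$. Cells of side $h$ have indices $j\in\{1,\dots,N\}^d$ and centers $x_j$. Grid functions are identified with piecewise constant functions, and $\langle\cdot,\cdot\rangle$ is the $L^2$ product. Continuous functions in discrete expressions are sampled at the $x_j$. Following [5, Section 2.2.3], extend vector fields by zero and put

$$(\operatorname{div}m)_j=\sum_l\frac{m^l_{j+e_l}-m^l_{j-e_l}}{2h},\qquad \|m\|_\partial^2=h^{d-1}\sum_l\sum_{j_l\in\{1,N\}}|m_j^l|^2 .$$

The inner time discretization is either forward Euler (FE), with $\bar m_k=m_k$, or Crank–Nicolson (CN), with $\bar m_k=(m_k+m_{k+1})/2$. The latter is the default in [5].

**Problem $1^h$ (Discrete dynamic JKO).** Given a grid function $\mu^h\ge0$ and $\delta_1,\dots,\delta_4\ge0$, minimize
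$$\Delta t\sum_{k=0}^M\int\Phi(\rho_k,m_k)+2\tau\mathcal E^h(\rho_M)$$
over the *admissible pairs*, namely those satisfying

$$\Delta t\sum_{k<M}\Big\|\frac{\rho_{k+1}-\rho_k}{\Delta t}+\operatorname{div}\bar m_k\Big\|_2^2\le\delta_1^2,\qquad \Delta t\sum_k\|m_k\|_\partial^2\le\delta_2^2,$$
$$\Delta t\sum_k\langle\rho_k-\mu^h,1\rangle^2\le\delta_3^2,\qquad\|\rho_0-\mu^h\|_2\le\delta_4 .$$

We write $J^h$ for the infimum and $\delta=\delta_1+\dots+\delta_4$. The first term of the objective is the *action*. The energies $\mathcal E^h$ are specified in Sections 3.1 and 4.1.

### 2.3 Structure of the constraint set

Call a field $F$ *interior* if $\|F\|_\partial=0$. Let $D^lf_j=(f_{j+e_l}-f_{j-e_l})/2h$ if $1<j_l<N$, and $D^lf_j=0$ otherwise. Then $Df$ is interior, and $\langle f,\operatorname{div}F\rangle=-\langle Df,F\rangle$ for interior $F$.

**Lemma 1 (weak form of the constraint).** *For every admissible pair, every $k$ and every grid function $f$,*

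$$\Big|\langle f,\rho_k-\mu^h\rangle-\Delta t\sum_{i<k}\langle Df,\bar m_i\rangle\Big|\le C_d\,\delta\|f\|_\infty. \tag{3}$$

*Proof.* Splitting off the boundary components of a field $m$ gives $|\langle f,\operatorname{div}m\rangle+\langle Df,m\rangle|\le C_d\|f\|_\infty\|m\|_\partial$. Sum in time and apply the Cauchy–Schwarz inequality to the constraints. ∎

Taking $f=1$ bounds all masses. For the energies below, sublevel sets of the objective are therefore compact, so a minimizer exists whenever $J^h<\infty$.

A *link* of length $\lambda$ and type $\theta\in\{0,\frac12,1\}$ consists of grid functions $\sigma,\sigma'\ge0$ and an interior field $F$ with $\sigma'=\sigma-\lambda\operatorname{div}F$. Its *mobility* is $\rho=(1-\theta)\sigma+\theta\sigma'$, and its *cost* is $\lambda\int\Phi(\rho,F)$. It is *idle* if $F=0$. Define weights and types as follows.

- For FE, $\omega_k=1$ for $k<M$, $\omega_M=0$, and all $\theta_k=0$.
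- For CN, $(\omega_0,\theta_0)=(\frac12,0)$, $(\omega_M,\theta_M)=(\frac12,1)$, and $(\omega_k,\theta_k)=(1,\frac12)$ otherwise.

Put $\lambda_k=\omega_k^2\Delta t$ and $\vartheta=\sum_k\lambda_k$. Thus $\vartheta=1$ for FE and $\vartheta=1-\Delta t/2$ for CN.

**Lemma 2 (chains are admissible).** *Let $(\sigma_k,\sigma_{k+1},F_k)$, $0\le k\le M$, be links of length $\lambda_k$, type $\theta_k$ and mobility $\rho_k$. Suppose that $\sigma_0$ has the mass of $\mu^h$ and $\|\sigma_0-\mu^h\|_2\le\delta_4$. Then $(\rho_k,m_k)$ with $m_k=\omega_kF_k$ is admissible, $\rho_M=\sigma_{M+1}$, and the action is the sum of the costs.*

*Proof.* Links conserve mass, $\rho_0=\sigma_0$, and
$$\rho_{k+1}-\rho_k=-\Delta t\operatorname{div}\big((1-\theta_k)\omega_km_k+\theta_{k+1}\omega_{k+1}m_{k+1}\big)=-\Delta t\operatorname{div}\bar m_k .$$
The other assertions follow from the definitions. ∎

For $a\in\{0,1\}^d$, let the *sublattice* $\Gamma_a$ consist of the cells with $j\equiv a$ mod 2. Partition $\Omega$ into *blocks* of side $2h$, and let $\Pi f$ denote the block averages of $f$. For a $C^1$ field $b$ with $b\cdot\mathbf n=0$, let $(\Pi b)^l_j$ be the average of $b^l$ over that face of the block of $j$ which is orthogonal to $e_l$ and touches cell $j$. Then $\Pi b$ is interior, and the divergence theorem on each block gives

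$$\operatorname{div}\Pi b=\Pi(\nabla\cdot b). \tag{4}$$

## 3. Convergence for a fixed time step

### 3.1 Hypotheses

For $S\subset\{1,\dots,d\}$, let $\chi_S(j)=(-1)^{\sum_{l\in S}j_l}$. A sequence $\mu^h\rightharpoonup\mu$ of nonnegative grid functions is **balanced** if $\chi_S\mu^h\rightharpoonup0$ for every $S\ne\emptyset$. Equivalently, $1_{\Gamma_a}\mu^h\rightharpoonup2^{-d}\mu$ for every $a$. Here $\rightharpoonup$ denotes weak-* convergence of measures.

**(H1)** As $h\to0$, we have $\Delta t\to0$, $\delta\to0$ and $\mu^h\rightharpoonup\mu\in\mathcal P(\overline\Omega)$.

**(H2)** The energy has one of two forms.

- (a) $\mathcal E$ is given by (2), with $V,W$ continuous. Either $U\equiv0$, or $U$ is continuous, convex and superlinear on $[0,\infty)$, in which case $\mathcal E=+\infty$ on measures without a density. The energy $\mathcal E^h$ is obtained by replacing $V(x)$ and $W(x-y)$ with uniformly convergent piecewise constant approximations.
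- (b) $\mathcal E$ is the convex indicator of $\nu\in\mathcal P(\overline\Omega)$, and $\mathcal E^h$ is that of $\{\|\rho-\nu^h\|_2\le\delta_5\}$, where $\delta_5\to0$. These balls contain a balanced sequence $\tilde\nu^h\rightharpoonup\nu$ with the same sublattice masses as $\mu^h$.

**(H3)** For FE only, one of the following holds.

- (i) $\delta_4>0$ and $\Delta t\,\log\log\frac1{\delta_4h}\to0$.
- (ii) $\mu^h$, and in case (b) also $\tilde\nu^h$, converge uniformly to continuous positive densities.

**Remark 1 (balanced data).** Every sequence converging in $L^1$ is balanced. So are the block averages of any measure. With block averages for both $\mu$ and $\nu$, (H2b) holds even for $\delta_5=0$.

**Remark 2 (the hypotheses of [5]).** Those hypotheses imply (H1)–(H3) and balance, because the data there are samples of positive $C^1$ densities. In case (b), rescale $\nu^h$ on each sublattice by a factor $1+O(h)$; this is allowed since [5] assumes $h/\delta_5\to0$. The modified energy of [5, Problem 2] is of the form (H2a).

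### 3.2 Construction of admissible pairs

**Lemma 3 (a density that dominates its own flux).** *Let $B$ be a box made of blocks, with sides at most $\ell$. Let $\sigma,\sigma'\ge0$ be supported in $B$ and have the same mass $b_a\in[b,2b]$ on each $\Gamma_a$. Then there are $\hat\sigma\ge0$ and interior fields $F,F'$ such that*

$$\sigma-\hat\sigma=\operatorname{div}F,\qquad\sigma'-\hat\sigma=\operatorname{div}F',\qquad|F|+|F'|\le C_d\,\ell\,\hat\sigma .$$

*Proof.* Fix a root cell in each $B\cap\Gamma_a$. The field whose only nonzero entry is $F_i^l=2h^{1-d}$ has $L^1$ norm $2h$ and divergence $h^{-d}(1_{i-e_l}-1_{i+e_l})$. Sum such fields, with signs, along a shortest sublattice path from $j\in B$ to its root. This gives an interior field $G_j$ supported in $B$ with
$$\operatorname{div}G_j=h^{-d}(1_j-1_{\rm root}),\qquad \|G_j\|_1\le d\ell,\qquad G_{\rm root}=0 .$$
The operator $Tf=\sum_jh^df_j|G_j|$ is positive and has $L^1$ norm at most $d\ell$. Hence
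$$\Theta=\sum_{i\ge0}(2d\ell)^{-i}T^i(\sigma+\sigma')$$
satisfies $\Theta\ge\sigma+\sigma'$, $T\Theta\le2d\ell\,\Theta$ and $\|\Theta\|_1\le2^{d+3}b$.

Let $\hat\sigma$ be $2^{-d-3}\Theta$ plus the nonnegative masses at the roots that make its sublattice masses equal to $b_a$. Then $F=\sum_jh^d(\sigma-\hat\sigma)_jG_j$ has the required divergence. Since $T$ annihilates masses at the roots,
$$|F|\le T\sigma+T\hat\sigma\le2T\Theta\le C_d\,\ell\,\hat\sigma .$$
The field $F'$ is treated in the same way. ∎

**Lemma 4 (short connections).** *Let $\mu\in\mathcal P(\overline\Omega)$, $s>0$ and $L=\lceil s/\Delta t\rceil$, where $\Delta t\to0$. There is a weak-\* neighborhood of $\mu$ such that the following holds for every probability density $\mu'$ in it.*

*Let $\sigma^h,\sigma'^h$ be balanced sequences with equal sublattice masses, converging to $\mu$ and $\mu'$ in either order. For small $h$, one can join $\sigma^h$ to $\sigma'^h$ by $5L$ links of length $\Delta t$ and type $\frac12$, with total cost at most $8s$. Type $0$ is also possible if $\sigma^h\ge\varepsilon_h$, where $\varepsilon_h\in(0,1)$ and $\Delta t\log\log\frac1{\varepsilon_hh}\to0$.*

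*Proof.* Fix small $\ell,\eta>0$. Cut $\overline\Omega$ by $\mu$-null coordinate hyperplanes into boxes $B$ with sides at most $\ell/2$. Choose the neighborhood so that $\mu'(B)>(1-\eta)\mu(B)$ whenever $\mu(B)>0$. Moving the hyperplanes to the nearest block faces gives boxes $B^h$.

By balance, for small $h$ we can extract from each of $\sigma^h,\sigma'^h$ a nonnegative piece in $B^h$ with mass $(1-\eta)2^{-d}\mu(B)$ on every sublattice. The two remainders are nonnegative, and their common sublattice masses tend to $2^{-d}\eta$. Apply Lemma 3 to the pieces in each $B^h$, and to the remainders in $\Omega$. Adding the results gives $\hat\sigma,F,F'$ with $\sigma^h-\hat\sigma=\operatorname{div}F$, $\sigma'^h-\hat\sigma=\operatorname{div}F'$ and
$$\int\Phi(\hat\sigma,F)+\int\Phi(\hat\sigma,F')\le C(\ell^2+\eta)\le s^2,$$
provided $\ell$ and $\eta$ were chosen small enough.

Go from $\sigma^h$ to $\hat\sigma$ through the states $\sigma^h+a_i(\hat\sigma-\sigma^h)$, with fluxes $(a_{i+1}-a_i)F/\Delta t$. For type $\frac12$, take $a_i=(i/L)^2$. The mobility is at least $\frac12(a_i+a_{i+1})\hat\sigma$, so each link costs at most $4s^2/(L^2\Delta t)$, and the total is at most $4s$. Then go from $\hat\sigma$ to $\sigma'^h$ along the other segment, with the same coefficients in reverse order. This second part costs at most $4s$ for type $0$ as well, since the coefficients decrease.

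It remains to perform the first part with type $0$. Since $\hat\sigma\le2h^{-d}$, we have $\sigma^h\ge\alpha\hat\sigma$ with $\alpha=\varepsilon_hh^d/2$. The mobility is thus at least $\max(a_i,\alpha)\hat\sigma$. Take
$$a_0=0,\qquad a_{i+1}=\min\big\{1,\ a_i+L^{-1}\max(a_i,\alpha)^{1/2}\big\}.$$
Each link costs at most $s^2/(L^2\Delta t)$. Until $a_i$ reaches 1, the numbers $y_i=L^2a_i$ satisfy $y_1\ge\alpha$ and $y_{i+1}\ge y_i+\sqrt{y_i}$. They exceed 1 after $\log_2\log_2(1/\alpha)+O(1)$ steps. From then on, $\sqrt{y_i}$ grows by at least $\frac13$ per step. Hence $4L$ links suffice for small $h$, at cost at most $4s$. In all cases, complete the chain with idle links. ∎

**Proposition 1 (recovery sequence).** *If (H1)–(H3) hold and $\mu^h$ is balanced, then $\limsup J^h\le J$.*

*Proof.* Let $(\rho,m)$ be a minimizing displacement interpolation. Sum its $2^d$ reflections on the torus $\mathbb R^d/(2\mathbb Z)^d$, convolve with the heat kernel at time $\epsilon$, and restrict to $\overline\Omega$. The resulting pair $(\rho^\epsilon,m^\epsilon)$ is smooth and solves the continuity equation, with $\rho^\epsilon>0$ and $m^\epsilon\cdot\mathbf n=0$. By Jensen's inequality, neither the action nor the final internal energy has increased. Moreover $\rho^\epsilon(t)\rightharpoonup\rho(t)$ as $\epsilon\to0$, and the convergence is uniform in $x$ if $\rho(t)$ is continuous.

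Let $\bar\mu^h$ be constant on each sublattice, with the sublattice masses of $\mu^h$. By balance, $\bar\mu^h\to1$ uniformly. Fix $s<1/10$, and put $L=\lceil s/\Delta t\rceil$ and $I=M-1-10L$. By (4),
$$\sigma_i=\Pi\rho^\epsilon(i/I)+\bar\mu^h-1,\qquad F_i=\frac1{\Delta t}\int_{i/I}^{(i+1)/I}\Pi m^\epsilon\,dt$$
define $I$ links of length $\Delta t$ when $h$ is small. Every $\sigma_i$ has the sublattice masses of $\mu^h$. By smoothness and positivity, the total cost tends to $(1-10s)^{-1}\iint\Phi(\rho^\epsilon,m^\epsilon)$, for either type.

Now take $\epsilon$ small, depending on $s$. We join $\mu^h$ to $\sigma_0$, and in case (H2b) also $\sigma_I$ to $\tilde\nu^h$. Each connection uses $5L$ links and costs at most $8s$.

- For CN, apply Lemma 4.
- For FE under (i), first replace $\mu^h$ by $(1-2\varepsilon_h)\mu^h+2\varepsilon_h\bar\mu^h$, with $\varepsilon_h=\delta_4h^{d/2}/4$. This function is at least $\varepsilon_h$. It lies within $\delta_4$ of $\mu^h$, because $\|\mu^h-\bar\mu^h\|_2\le\|\mu^h\|_2\le2h^{-d/2}$. Then apply Lemma 4.
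- For FE under (ii), the two states $\sigma,\sigma'$ to be joined are uniformly close and bounded below. The discrete Poincaré inequality on each sublattice gives an interior $F$ with $\operatorname{div}F=\sigma-\sigma'$ and $\|F\|_2\le C\|\sigma-\sigma'\|_2$. Linear interpolation costs at most $C\|\sigma-\sigma'\|_2^2/s\le8s$.

Let all remaining links be idle, including those with $\lambda_k\ne\Delta t$. Lemma 2 gives an admissible pair. In case (H2a), its final state tends uniformly to $\rho^\epsilon(1)$, so its energy tends to $\mathcal E(\rho^\epsilon(1))$. In case (H2b), its energy is zero. Let $h\to0$, then $\epsilon\to0$, then $s\to0$. ∎

### 3.3 Convergence of minimizers

Write $(\rho^h(t),m^h(t))=(\rho_k,m_k)$ for $k=\lfloor t/\Delta t\rfloor$.

**Theorem 1 (convergence for arbitrary data).** *Fix $\tau>0$ and assume (H1).*

*(a) Suppose that (H2) and (H3) hold and that $\mu^h$ is balanced. Then Problem $1^h$ has minimizers for small $h$, and $J^h\to J$. Every sequence of minimizers has a subsequence such that $m^h\rightharpoonup m$ and $\rho^h(t)\rightharpoonup\rho(t)$ for all $t\in[0,1]$, where $(\rho,m)$ minimizes Problem 1. If $U$ is strictly convex in case (H2a), then also $\rho^h(1)\to\rho(1)$ in $L^1$.*

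*(b) Conversely, suppose that $J^h\to J$ for the two energies given by $U=W=0$ and $V(x)=|x-z|^2/\tau$, with $z=(0,\dots,0)$ and $z=(1,\dots,1)$. Then $\mu^h$ is balanced.*

*Proof.* In both parts $J^h$ is bounded above, by Proposition 1 or by assumption. The masses are bounded and the energies are bounded below. Hence minimizers have bounded action, and $\Delta t\sum_k\|m_k\|_1^2\le C$.

Let $\mathsf P_S$ change the sign of the coordinates in $S$. Then $D(\chi_Sf)=\chi_S\mathsf P_SDf$. For smooth $f$, we have $Df=\nabla f+O(h)$ except in the boundary components, where $m_k$ has $L^1$ norm at most $Ch\|m_k\|_\partial$. Thus (3) gives, uniformly in $t$,

$$\int f\chi_S\rho^h(t)=\int f\chi_S\mu^h+\int_0^t\!\!\int\mathsf P_S\nabla f\cdot\chi_Sm^h+o(1). \tag{5}$$

Pass to a subsequence along which every $\chi_S\mu^h$ converges and $1_{\Gamma_a}(\rho^h,m^h)\rightharpoonup(\rho^a,m^a)$ on $\overline\Omega\times[0,1]$. Since $\int_t^{t'}\|m^h\|_1\le C\sqrt{t'-t}$, the right side of (5) converges for every $t$, and the limit is continuous in $t$. Taking $S=\emptyset$ shows that $(\rho,m)=\sum_a(\rho^a,m^a)$ is a competitor in Problem 1, with $\rho^h(t)\rightharpoonup\rho(t)$.

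The potential and interaction terms converge, and the internal energy is lower semicontinuous [18, Proposition 7.7]. In case (H2b), we have $\rho(1)=\nu$. Therefore

$$\liminf J^h\ge\sum_a\iint\Phi(\rho^a,m^a)+2\tau\mathcal E(\rho(1))\ge\iint\Phi(\rho,m)+2\tau\mathcal E(\rho(1))\ge J. \tag{6}$$

(a) By Proposition 1, equality holds throughout (6). So $J^h\to J$, the limit is a minimizer, and each term of the objective converges. In particular $\int U(\rho^h(1))\to\int U(\rho(1))$. We conclude as in [19]. By lower semicontinuity, the nonnegative functions
$$\tfrac12U(\rho^h(1))+\tfrac12U(\rho(1))-U\big(\tfrac12\rho^h(1)+\tfrac12\rho(1)\big)$$
have integrals tending to zero. Strict convexity gives convergence in measure, and superlinearity upgrades this to $L^1$.

(b) Let $\alpha(t)=2/(3-2t)$, $\psi=-\alpha(t)|x-z|^2/2$ and $v=\nabla\psi$. Then $\partial_t\psi+\frac12|v|^2=0$ and $\psi(1)=-\tau V$. Testing the continuity equation with $\psi$ shows that the second expression in (6) equals
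$$\sum_a\iint\Phi(\rho^a,m^a-\rho^av)+\alpha(0)\int|x-z|^2d\mu .$$
The last term is at least $J$, since it is the objective of the curve that transports $\mu$ along $v$. Hence $m^a=\rho^av$ for all $a$.

By (5), $w(t)=\lim\chi_S\rho^h(t)$ now solves $\partial_tw+\nabla\cdot(w\,\mathsf P_Sv)=0$ in $\mathbb R^d$. So $w(1)$ is the push-forward of $w(0)$ by the affine flow of $\mathsf P_Sv$. For $l\in S$, this flow multiplies $x_l-z_l$ by $\exp\int_0^1\alpha=3$. As $w(1)$ is supported in $\overline\Omega$, the measure $w(0)$ is supported in $\{|x_l-z_l|\le\frac13\}$.

This applies to every limit point $w(0)$ of $\chi_S\mu^h$ and to both choices of $z$. The two strips are disjoint, so $w(0)=0$ whenever $S\neq\emptyset$. ∎

**Remark 3 (several steps).** For strictly convex $U$, the output converges in $L^1$, so it is again balanced. With CN, or with FE under (i), part (a) therefore applies to any fixed number of consecutive steps.

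## 4. Convergence uniformly in the time step

### 4.1 Hypotheses

Let $\mathcal E^h$ be (2) with the sampled potentials $V(x_j)$ and $W(x_j-x_i)$. Start from $\mu^0\ge0$ of mass at most 2. Let $\mu^{n+1}$ be the final state $\rho_M$ of any minimizer of Problem $1^h$ with datum $\mu^n$. Any number $M\ge1$ of inner steps is allowed.

We compare $\mu^n$ with a solution $u$ of (1) at time $t_n=n\vartheta\tau\le T$. For CN, comparing at time $n\tau$ instead adds $O(\Delta t)$ to the error. We assume $\delta\le\tau$, so that all masses are bounded by (3). We also assume one of the following.

**(A) Positive solutions.** $U\in C([0,\infty))\cap C^3((0,\infty))$ is superlinear, with $U''>0$. The potentials $V,W$ are $C^3$, and $W$ is even. On $\overline\Omega\times[0,T]$ we have $u>0$, $u\in C^2$ and $q\in C^3$. We put $p=U'(u)$.

**(B) Free boundaries.** $U(s)=s^2/2$ and $V=W=0$. The solution is $u=q_+$, where $q\in C^3(\overline\Omega\times[0,T])$ equals a negative constant near $\partial\Omega$, $\nabla q\ne0$ on $\{q=0\}$, and
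$$\big|\partial_tq-|\nabla q|^2-u\Delta q\big|\le Cq_- .$$
We put $p=q$.

**Remark 4 (Barenblatt solutions).** Case (B) includes every Barenblatt solution that starts from a density and stays away from $\partial\Omega$. Take for $q$ its quadratic pressure, modified away from the support. Up to a rescaling of time, this is the porous medium benchmark of [5].

With $U^*(\xi)=\sup_{s\ge0}(\xi s-U(s))$, define the relative energy of a grid function $\sigma\ge0$ by
$$H(\sigma,t)=h^d\sum_j\big[U(\sigma_j)-p(x_j,t)\sigma_j+U^*(p(x_j,t))\big].$$
In case (B), the summand is $\frac12(\sigma-u)^2+q_-\sigma$. In case (A), it is $U(\sigma|u)=U(\sigma)-U(u)-U'(u)(\sigma-u)$. By convexity and $U''>0$,

$$\frac{(s-y)^2}{1+s}\le C_0\,U(s|y),\qquad s\le C_0\big(1+U(s|y)\big)\qquad\text{for } s\ge0,\ y\in[u_{\min},u_{\max}]. \tag{7}$$

In both cases $\|\sigma-u(t)\|_{L^1}\le C(\sqrt{H(\sigma,t)}+h)$ for $\sigma$ of bounded mass.

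Below, $C_0$ and $C_1$ depend only on $d$, $U$, $u_{\min}$ and $u_{\max}$. Other constants may depend on the solution, the potentials and $T$, but not on $\tau,h,\Delta t,\delta$.

### 4.2 Construction of competitors

For an interior field $b$ and a grid function $\gamma$, summation by parts gives

$$\langle b,\gamma D\gamma\rangle=-h^d\sum_l\sum_{j_l<N}\frac{b^l_{j+e_l}-b^l_j}{2h}\,\gamma_j\gamma_{j+e_l}. \tag{8}$$

This is the only discrete chain rule we use.

**Proposition 2 (one link, positive solutions).** *Assume (A). There are $\kappa_*,c_*>0$ with the following property. Let $0<\kappa\le\kappa_*$, $[t,t+\kappa]\subset[0,T]$ and $\theta\in\{0,\frac12,1\}$. If $\theta=0$, suppose also that $\kappa\le c_*h$. Then every $\sigma\ge0$ starts a link $(\sigma,\sigma',F)$ of length $\kappa$ and type $\theta$, with mobility $\rho$, such that*

$$\kappa\int\Phi\big(\rho,F+\rho Dq(t)\big)+H(\sigma',t+\kappa)\le(1+K\kappa)H(\sigma,t)+C\kappa(\kappa^2+h^2). \tag{9}$$

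*Here $K=C_0\Lambda$, where $\Lambda=1+\sup_{\Omega\times[t,t+\kappa]}\big(|\partial_tu|+|\nabla q|^2+|\nabla(u\nabla q)|\big)$.*

*Proof.* Write $u,p$ for values at time $t$, and $u',p'$ for values at time $t+\kappa$. Put $v=-Dq(t)$.

The function $R=(U^*)'$ is nondecreasing and inverts $U'$, and it is $C^2$ on the range of $U'$. Choose $g_0>0$ such that $R(\xi+g)\in[u_{\min}/2,2u_{\max}]$ whenever $\xi\in U'([u_{\min},u_{\max}])$ and $|g|\le g_0$.

*Step 1: duality.* For $\beta\in[\frac12,1]$, consider
$$Q_\beta(\sigma',F)=\kappa\int\Phi(\rho,F-\rho v)+\beta H(\sigma',t+\kappa),\qquad\rho=(1-\theta)\sigma+\theta\sigma',$$
on pairs with $\sigma'\ge0$ and $F$ interior. This function is convex and has compact sublevel sets. Its minimum under the constraint $\sigma'-\sigma+\kappa\operatorname{div}F=e$ is thus a proper, convex, lower semicontinuous function of $e$. The Fenchel–Moreau theorem at $e=0$ gives

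$$\min_{\rm links}Q_\beta=\sup_g\inf_{\sigma',F}\mathcal L_\beta,\qquad\mathcal L_\beta=Q_\beta-\langle g,\sigma'-\sigma+\kappa\operatorname{div}F\rangle. \tag{10}$$

Fix a grid function $g$. To bound the infimum, choose $\sigma'=R(p'+g)$ and $F=\rho(v-\frac12Dg)$. Then
$$\mathcal L_1=H(\sigma,t)+\int X+\kappa\int\rho\big(v\cdot Dg-\tfrac14|Dg|^2\big),$$
where $X=U(\sigma'|u')-g(\sigma'-\sigma)-U(\sigma|u)$.

Let $\gamma$ be $g$ truncated to $[-g_0,g_0]$, and let $E=U(\sigma|u)+U(\sigma'|u')$. By (7) and monotonicity of $R$, we have $\gamma^2\le C_0E$. In particular, $1\le C_0E$ wherever $|g|>g_0$.

*Step 2: the time increment.* Let $B(\xi)=U(\sigma)+U^*(\xi)-\xi\sigma\ge0$. Since $U(\sigma'|u')-g\sigma'=U^*(p')-U^*(p'+g)$, we have the two formulas
$$X=-B(p+g)-\int_t^{t+\kappa}\partial_sp\,\big[R(p(s)+g)-R(p(s))\big]\,ds,$$
$$X=-B(p'+g)-(p'-p)\sigma+U^*(p')-U^*(p).$$
Where $|g|\le g_0$, the integrand in the first formula differs from $g\,\partial_su$ by at most $C_0\Lambda g^2$. Where $|g|>g_0$, use the second formula and $1+\sigma\le C_0E$. In both cases,
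$$X\le-\min\{B(p+g),B(p'+g)\}-(u'-u)\gamma+C_0\Lambda\kappa E .$$

Let $\mathcal Z=\{\sigma<u_{\min}/4,\ g>-g_0\}$. On this set, both $p+g$ and $p'+g$ are at least $U'(u_{\min}/2)$. Both values of $B$ are then at least $U(\sigma|u_{\min}/2)\ge c_1>0$. Hence

$$X\le-c_11_{\mathcal Z}-(u'-u)\gamma+C_0\Lambda\kappa E. \tag{11}$$

*Step 3: inserting a cutoff.* Let $b=\Pi(-u\nabla q)$ at time $t$. Then
$$|b-uv|\le Ch,\qquad|b|^2+|v|^2\le C_0\Lambda,\qquad|b^l_{j+e_l}-b^l_j|\le2\Lambda h .$$
By (1) and (4), $(u'-u)/\kappa=-\operatorname{div}b+O(\kappa+h)$.

Put $\zeta=1+\gamma/g_0\in[0,2]$, which vanishes where $g\le-g_0$. By (8), replacing $\langle b,D\gamma\rangle$ with $\langle b,\zeta D\gamma\rangle$ changes it by at most $C_0\Lambda\|\gamma\|_2^2$. Summation by parts and Young's inequality now give

$$-\langle u'-u,\gamma\rangle\le-\kappa\langle b,\zeta D\gamma\rangle+C_0\Lambda\kappa\int E+C\kappa(\kappa^2+h^2). \tag{12}$$

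*Step 4: pointwise estimate.* It remains to bound, at each $(j,l)$ with $1<j_l<N$, the quantity
$$Y=\rho v^lD^lg-\tfrac14\rho(D^lg)^2-b^l\zeta D^l\gamma .$$
There are three cases.

1. Suppose $\rho_j\ge u_{\min}/4$ and $|g|\le g_0$ at both $j\pm e_l$. Then $D^l\gamma=D^lg$, so $Y\le(\rho v^l-b^l\zeta)^2/\rho$. Write $\rho v-b\zeta=(\rho-u)v+(uv-b)-b\gamma/g_0$. By (7) and convexity of $\Phi$, we have $(\rho-u)^2/(1+\rho)\le C_0E+C\kappa^2$. Hence $Y\le C_0\Lambda E_j+C(\kappa^2+h^2)$.

2. Suppose $\rho_j\ge u_{\min}/4$ and $|g|>g_0$ at one of $j\pm e_l$. Since $|D^l\gamma|\le|D^lg|$, Young's inequality and (7) give $Y\le C_0\Lambda\rho_j\le C_0\Lambda(E_{j-e_l}+E_j+E_{j+e_l})$.

3. Suppose $\rho_j<u_{\min}/4$. One of $\sigma_j,\sigma_j'$ is below $u_{\min}/4$, so $1\le C_0E_j$. The first two terms of $Y$ add up to at most $\rho|v|^2\le C_0\Lambda E_j$. The last term vanishes unless $g_j>-g_0$. In that event $\sigma_j'\ge u_{\min}/2$, which forces $\theta=0$ and $j\in\mathcal Z$. The last term is then at most $C/h$. After multiplication by $\kappa\le c_*h$ and summation over $l$, it is absorbed by the term $-c_1$ in (11), if $c_*$ is small.

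Combining these cases with (11) and (12), we obtain
$$\mathcal L_1\le H(\sigma,t)+C_1\Lambda\kappa\big(H(\sigma,t)+H(\sigma',t+\kappa)\big)+C\kappa(\kappa^2+h^2).$$
Take $\beta=1-C_1\Lambda\kappa$, with $\kappa_*$ so small that $\beta\ge\frac12$. Then
$$\mathcal L_\beta\le(1+C_1\Lambda\kappa)H(\sigma,t)+C\kappa(\kappa^2+h^2),$$
and the right side does not depend on $g$. Apply (10) and divide by $\beta$. ∎

**Proposition 3 (one link, free boundaries).** *Assume (B), and let $h$ be small and $0<\kappa\le h^2$. For each type $\theta$, every $\sigma\ge0$ of bounded mass starts a link of length $\kappa$ satisfying (9), with $K=C$.*

*Proof.* For fixed $\rho\ge0$, the operator $f\mapsto f-\kappa\operatorname{div}(\rho Df)$ is the identity plus a weighted graph Laplacian. Its inverse preserves mass and nonnegativity. Brouwer's theorem therefore gives $\sigma'\ge0$ with
$$\sigma'=\sigma+\kappa\operatorname{div}(\rho D\sigma'),\qquad\rho=(1-\theta)\sigma+\theta\sigma' .$$
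Take $F=-\rho D\sigma'$. With $u,q$ evaluated at time $t$, put $e=\sigma'-u$ and $g=\sigma'-q=e+q_-$. Then $F+\rho Dq=-\rho Dg$, and
$$H(\sigma',t)-H(\sigma,t)=-\tfrac12\|\sigma'-\sigma\|_2^2-\kappa\int\rho|Dg|^2-\kappa\int\rho\,Dq\cdot Dg,$$
$$H(\sigma',t+\kappa)\le H(\sigma',t)-\kappa\langle\partial_tq,e\rangle+C\kappa^2 .$$

Replace $\rho$ by $\sigma'$ in the last term of the first identity. Since $\kappa\le h^2$, the error is at most
$$C\kappa\|\sigma'-\sigma\|_2\big(\|e\|_2/h+1\big)\le\tfrac12\|\sigma'-\sigma\|_2^2+C\kappa(\|e\|_2^2+h^2).$$
Next, expand
$$-\int\sigma'Dq\cdot Dg=-\langle Dq,eDe\rangle+\big\langle\operatorname{div}(uDq)-Dq\cdot D(q_-),\,e\big\rangle-\big\langle u,Dq\cdot D(q_-)\big\rangle .$$

The first term is at most $C\|e\|_2^2$, by (8). The third involves only cells with $0<q\le Ch$. These have total volume $O(h)$, because $\nabla q\neq0$ on $\{q=0\}$, so the third term is $O(h^2)$. For the second, $u$ is Lipschitz and $Du-D(q_-)=Dq$. Hence
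$$\operatorname{div}(uDq)-Dq\cdot D(q_-)=|\nabla q|^2+u\Delta q+O(h)=\partial_tq+O(q_-+h).$$
Since $q_-|e|=q_-\sigma'$, we arrive at
$$\kappa\int\rho|Dg|^2+H(\sigma',t+\kappa)\le H(\sigma,t)+C\kappa\big(H(\sigma',t)+h^2\big).$$
Finally, use $H(\sigma',t)\le H(\sigma',t+\kappa)+C\kappa$ and absorb the resulting term on the left. ∎

### 4.3 Convergence of the iterates

**Theorem 2 (error estimate).** *Assume either (A) and $\tau\Delta t\le c_*h$, or (B) and $\tau\Delta t\le h^2$. If $\tau$ and $h$ are small and $\delta\le\tau$, then*

$$\max_{t_n\le T}H(\mu^n,t_n)\le C\Big(H(\mu^0,0)+\tau^2+h^2+\frac\delta\tau\Big). \tag{13}$$

*In particular, if $\mu^0_j=u(x_j,0)$, then*
$$\max_{t_n\le T}\|\mu^n-u(t_n)\|_{L^1(\Omega)}\le C\big(\tau+h+\sqrt{\delta/\tau}\big).$$
*In case (B), the same bound holds in $L^2$. For CN in case (A), the condition on $\tau\Delta t$ may be dropped if $C\Delta t$ is added to the right side of (13).*

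*Proof.* Fix $n$, and let $u,q$ denote values at $t_{n+1}$. Put $\kappa_k=\tau\lambda_k$. Consider an admissible pair with datum $\mu^n$ and finite action. For FE, suppose that $m_M=0$, as holds for every minimizer. Set $F_k=m_k/(\tau\omega_k)$ when $\omega_k>0$, and $F_k=0$ otherwise. The action is then $\tau\sum_k\kappa_k\int\Phi(\rho_k,F_k)$. Define
$$A=\sum_k\kappa_k\int\Phi(\rho_k,F_k+\rho_kDq),\qquad H=H(\rho_M,t_{n+1}).$$
We use these symbols for the minimizer, and add tildes for the following competitor.

*Step 1: the competitor.* Start from $\mu^n$ at time $t_n$, and apply Proposition 2 or 3 successively with lengths $\kappa_k$ and types $\theta_k$. Lemma 2, applied to the fluxes $\tau\tilde F_k$, gives an admissible pair. The field $Dq$ varies by $O(\tau)$ on $[t_n,t_{n+1}]$, and $\frac34|x+y|^2\le|x|^2+3|y|^2$. Iterating (9) therefore yields

$$\tfrac34\tilde A+\tilde H\le e^{K_n\tau}H(\mu^n,t_n)+C\tau(\tau^2+h^2), \tag{14}$$

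where $K_n$ is the constant $K$ computed on $[t_n,t_{n+1}]$.

*Step 2: admissible pairs are weakly close.* By (3),
$$\langle f,\rho_k-\mu^n\rangle=\sum_i\kappa_{k,i}\langle Df,F_i\rangle+O(\delta\|f\|_\infty),$$
with weights $0\le\kappa_{k,i}\le\kappa_{M,i}=\kappa_i$ that do not depend on the pair. Also $\sum_i\kappa_i\|F_i+\rho_iDq\|_1\le C\sqrt{\tau A}$. For $f\in C^1$, it follows that

$$\langle f,\rho_k-\mu^n\rangle=-\sum_i\kappa_{k,i}\langle Df\cdot Dq,\rho_i\rangle+O\big(\|f\|_{C^1}(\delta+\sqrt{\tau A})\big). \tag{15}$$

For $f\in C^2$, the Neumann condition on $q$ gives $Df\cdot Dq=\nabla f\cdot\nabla q+O(h\|f\|_{C^2})$, including in boundary cells. Applying (15) to $\nabla f\cdot\nabla q$ shows that
$$|\langle\nabla f\cdot\nabla q,\rho_i-\mu^n\rangle|\le C\|f\|_{C^2}\big(\tau+\delta+\sqrt{\tau A}\big).$$
We may thus replace $\rho_i$ by $\mu^n$ in the sum in (15). The sum is then the same for both pairs, and we conclude that

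$$|\langle f,\rho_k-\tilde\rho_k\rangle|\le C\|f\|_{C^2}Z,\qquad Z=\tau(\tau+h)+\delta+\sqrt{\tau A}+\sqrt{\tau\tilde A}. \tag{16}$$

*Step 3: minimality.* Let $(W*_h\rho)(x)=h^d\sum_jW(x-x_j)\rho_j$ and
$$\mathcal I(\rho)=\tfrac12\langle W*_h\rho,\rho\rangle-\langle W*u,\rho\rangle .$$
Up to a constant, $\mathcal E^h(\rho)-\langle q,\rho\rangle$ equals $H(\rho,t_{n+1})+\mathcal I(\rho)$. Expand the square in $A$, apply (3) with $f=q$, and use $|Dq|^2=|\nabla q|^2+O(h^2)$. Up to a constant independent of the pair, the objective divided by $2\tau$ is
$$\tfrac12A+H+\mathcal I(\rho_M)-\tfrac12\sum_k\kappa_k\langle|\nabla q|^2,\rho_k\rangle+O(\delta+\tau h^2).$$

We have $\mathcal I(\rho_M)-\mathcal I(\tilde\rho_M)=\langle f,\rho_M-\tilde\rho_M\rangle$, where
$$f=\tfrac12W*_h(\rho_M+\tilde\rho_M)-W*u,\qquad\|f\|_{C^2}\le C\big(h+\sqrt H+\sqrt{\tilde H}\big).$$
Apply (16) to this $f$ and to $|\nabla q|^2$. Minimality gives
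$$\tfrac12A+H\le\tfrac12\tilde A+\tilde H+C\big(\tau+h+\sqrt H+\sqrt{\tilde H}\big)Z+C(\delta+\tau h^2).$$
By Young's inequality and $\delta\le\tau$,

$$\tfrac14A+(1-C\tau)H\le\tfrac34\tilde A+(1+C\tau)\tilde H+C\tau(\tau^2+h^2)+C\delta. \tag{17}$$

If $W=0$, then $\mathcal I=0$, and the factors $1\pm C\tau$ may be replaced by 1.

*Step 4: conclusion.* Combining (14) and (17),
$$H(\mu^{n+1},t_{n+1})\le(1+C\tau)H(\mu^n,t_n)+C\tau(\tau^2+h^2)+C\delta .$$
There are at most $2T/\tau$ steps, so the discrete Gronwall inequality gives (13). The bounds in $L^1$ and $L^2$ follow from Section 4.1.

For CN, only the first link has type $0$. If it is taken idle, then (9) holds for it with an additional term $C\kappa_0$. This adds $C\tau\Delta t$ to (14) and proves the last assertion. ∎

**Corollary 1 (no relation between the step sizes).** *Let $V=W=0$, and let $U$ be as in (A) and smooth on $(0,\infty)$. Let $u_0$ be a positive Hölder continuous probability density on $\overline\Omega$, and let $\mu_j^0=u_0(x_j)$. Then the CN iterates satisfy*
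$$\max_{n\tau\le T}\|\mu^n-u(n\tau)\|_{L^1}\to0$$
*whenever $\tau$, $h$, $\Delta t$ and $\delta/\tau$ tend to zero.*

*Proof.* After even reflection, (1) is a uniformly parabolic equation on a torus. By classical theory [14, Chapters III–V], $u$ stays between $\min u_0$ and $\max u_0$, is Hölder continuous up to $t=0$, and is smooth for $t>0$. Interior Schauder estimates on cylinders of radius $\sqrt t/2$ give
$$|\partial_tu|+|\nabla u|^2+|\nabla^2u|\le Ct^{a-1}$$
for some $a>0$. Hence $\tau\sum_{n\ge1}K_n\le C$.

Fix $\epsilon>0$ and consider first $t_n\le2\epsilon$. Comparison with idle chains shows that the energy decreases and that the actions of all steps add up to at most $C\tau$. By (3),
$$|\langle f,\mu^n-\mu^0\rangle|\le C\|f\|_{C^1}(\sqrt{n\tau}+n\delta).$$
Energy decay and $H(\mu^0,0)=0$ also give
$$H(\mu^n,t_n)\le\langle p(0),\mu^0-\mu^n\rangle+C\|p(t_n)-p(0)\|_\infty .$$
Approximate $p(0)$ uniformly by $C^1$ functions. It follows that $\eta(\epsilon)=\limsup\max_{t_n\le2\epsilon}H(\mu^n,t_n)$ tends to zero with $\epsilon$.

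On $[\epsilon,T]$, hypothesis (A) holds. There, (14) and (17) with $W=0$ give
$$H(\mu^{n+1},t_{n+1})\le e^{K_n\tau}H(\mu^n,t_n)+C_\epsilon\tau(\tau^2+h^2+\Delta t+\delta/\tau).$$
Thus $\limsup\max_{t_n\le T}H(\mu^n,t_n)\le C\eta(\epsilon)$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$, and use the uniform continuity of $u$ together with $|t_n-n\tau|\le T\Delta t$. ∎

## 5. Examples

In this section $U(s)=s^2/2$ and $V=W=0$.

### 5.1 The orders in $h$ and $\tau$ are optimal

Piecewise constant functions cannot approximate a nonconstant smooth profile to better than order $h$ in $L^1$.

For the order in $\tau$, consider the profiles $u_r(x)=\frac c2r^{-d-2}(r^2-|x-x_0|^2)_+$ of unit mass, supported in $\Omega$. They solve (1) when $\dot r=cr^{-d-1}$. The exact JKO step maps $u_{r_0}$ to $u_r$, where $r-r_0=\tau cr^{-d-1}$. Indeed, the Kantorovich potential is $\varphi=\frac12(1-r_0/r)|x-x_0|^2$. The function $u_r+\varphi/\tau$ is constant on the support and larger outside it, which characterizes the minimizer of this convex problem.

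The radii thus follow the implicit Euler method, whose error has exact order $\tau$ because $\ddot r<0$. By Remark 3, the CN iterates with $\delta=0$ converge to these profiles as $h,\Delta t\to0$. So the term $\tau$ in Theorem 2 cannot be improved.

### 5.2 The condition $\delta/\tau\to0$ is needed

Take $u\equiv1$, $\delta_1=\delta_2=0$ and $\delta_3=2\delta_4$. One step can lower the mass by at most $\delta_4$. By Jensen's inequality, it is optimal to subtract the constant $\delta_4$. Hence $\mu^n=1-n\delta_4$ as long as this is positive, and convergence requires $\delta_4/\tau\to0$. We do not claim that the exponent $\frac12$ of $\delta/\tau$ is optimal.

### 5.3 Balance does not suffice in the joint limit

Let $d=1$ and $\delta=0$, and let $u_0$ be a smooth positive probability density. Put $\mu^h_j=3u_0(x_j)$ if 3 divides $j$, and $\mu_j^h=0$ otherwise. This sequence is balanced and converges weakly to $u_0$, so Theorem 1 applies to CN for each fixed $\tau$. Nevertheless, the scheme does not move at all if $3\tau\|u_0\|_\infty<2h^2$.

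To see this, consider an admissible pair with action $\mathcal A$. Let $y$ be the largest mass that any $\rho_k$ places on the initially empty cells. The occupied cells change only through fluxes located on initially empty cells. By the Cauchy–Schwarz inequality, their total change in $L^1$ is at most $\sqrt{\mathcal Ay}/2h$. Conservation of mass gives $y\le\sqrt{\mathcal Ay}/2h$, so this change is at most $\mathcal A/4h^2$. By convexity,
$$\mathcal A+2\tau\mathcal E^h(\rho_M)\ge2\tau\mathcal E^h(\mu^h)+\mathcal A\Big(1-\frac{3\tau\|u_0\|_\infty}{2h^2}\Big).$$
Every minimizer therefore has $\mathcal A=0$. In particular, the initial relative energy in (13) cannot be replaced by a weak distance.
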